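# Adversarial Training with Many Attack Steps: Sharp Limits of its Continuous-time Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training with learning rate $\eta$ and a fixed number $K$ of attack steps is known to follow a stochastic differential equation up to weak error $O(\eta^2)$. This paper determines what remains of this approximation when $K$ grows, allowing any autonomous strong Markov process with continuous paths as the model. If the inner objective is strongly concave, order two holds uniformly in $K$, with a constant that is necessarily exponential in the inverse modulus. If it is only concave, the best error uniform in $K$ has exact order $1/\sqrt{\log(1/\eta)}$, even for losses that are strongly convex in the parameters. If its curvature may reach $\mu>0$, approximation first becomes impossible at $\mu K\eta=\log\log(1/\eta)+O(1)$. In the concave case, drawing the number of attack steps at random reduces the error to $O(\sqrt\eta)$.

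## 1 Introduction

Adversarial training [11] is a standard defense of machine learning models against perturbed inputs. In each round an adversary takes $K$ gradient ascent steps on the data, and the learner takes one descent step on the perturbed loss.

Gu, Guo and Li [7] showed that this procedure has an order-two weak approximation by a stochastic differential equation (SDE), and used the SDE to explain its robustness. Their theorem fixes $K$ and lets the learning rate $\eta$ tend to zero. Their experiments identify the product of $K$ and the inner learning rate as the effective strength of the adversary. The theorem therefore describes an adversary whose strength $\tau=K\eta$ vanishes.

This raises three questions. How large can $K$ be before the approximation fails? Could a better continuous-time model avoid the failure? Does it help if the inner problem is concave, so that the attack converges?

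**Our work.** We answer these questions for the algorithm of [7]. The table shows the error of the best continuous-time model on the worst smooth problem of each class.

| Inner objective | Error, uniformly in $K$ | Polynomial accuracy is first lost at |
|---|---|---|
| strongly concave | $O(\eta^2)$ | never |
| concave | $\asymp 1/\sqrt{\log(1/\eta)}$ | $\tau\asymp\log(1/\eta)$ |
| curvature at most $\mu>0$ | $\asymp1$ | $\tau=\mu^{-1}\log\log(1/\eta)+O(1)$ |
| concave, random attack length | $O(\sqrt\eta)$ | never |

The lower bounds require no regularity of the model's coefficients. The model may depend arbitrarily on the loss, on $\eta$ and on $K$.

The concave case is the main result. There, both short and very long attacks can be approximated at a polynomial rate, but intermediate ones cannot. The cause is that gradient ascent on a concave function can respond to a linear tilt by moving *against* the tilt. Training can then expand distances at a rate proportional to $\tau$, even on a convex–concave loss. The effect cancels on average along the attack path, which is why a random attack length removes it.

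**Related works.** Weak SDE approximations of stochastic gradient descent (SGD) were developed in [9], and extended to minimax algorithms in [2, 3]. Our Theorem 1 uses the semigroup argument of [4] and the noise representation of [6]. It adds only the dependence on $K$. Sabelli [13] derives high-dimensional limits of adversarial training for single-index models, with the inner problem solved exactly.

On the negative side, [10] shows that Ornstein–Uhlenbeck processes cannot always reproduce SGD exactly on quadratics. It is noted in [8] that the usual nonconvex error estimates extend only to horizons of order $\log(1/\eta)$. Here the horizon is fixed, and the lower bounds cover every diffusion. We know of no earlier lower bound on the approximation error in terms of the attack length.

The sensitivity of adversarial training has been studied through algorithmic stability [17, 18]. Closest to our mechanism is [16], which bounds generalization by the expansiveness of the attack. The strongly concave setting is that of [14].

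Several of our ingredients are classical. Theorem 5 rests on the monotonicity of the saddle operator [12], and its $\sqrt\eta$ estimate parallels the stability bound of [1]. Viewing a time grid as a rapid periodic forcing is an idea from [5]. That a product of two projections can have a negative quadratic form is well known; see [15].

**Organization.** Section 2 gives the setting and Section 3 the upper and lower bounds. Section 4 constructs the hard problems. Section 5 compares fixed and random attack lengths. Section 6 contains the proofs.

**Notations.**

- $|\cdot|$ is the Euclidean norm or the induced operator norm. $\|f\|_{C^k}$ is the largest supremum norm of a derivative of $f$ of order $0,\dots,k$.
- $c$ and $C$ are positive constants that may change from line to line. They may depend on the dimensions, on $T,M,D,r$ below, and on $\mu$ when $\mu>0$. They never depend on $\eta$ or $K$. We write $a\asymp b$ if $cb\le a\le Cb$.
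- $\chi$ is a fixed smooth function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Its primitive $\phi(t)=\int_{-\infty}^t\chi$ is convex.

## 2 Problem Setting

A *problem* consists of a finite data set in $\mathbb R^d$, a batch size $B$, a loss $L$ and a penalty $\lambda R$. For a mini-batch $\xi=(x_1,\dots,x_B)$ and a parameter $\theta\in\mathbb R^{d_\theta}$, put
$$J_\xi(\theta,\delta)=\frac1B\sum_{j=1}^BL(\theta,x_j+\delta)-\lambda R(\delta).$$
As in the analysis of [7, Algorithm 2], both loops use the learning rate $\eta$. The attack is
$$\delta_0=0,\qquad \delta_{k+1}=\delta_k+\eta\nabla_\delta J_\xi(\theta,\delta_k).\tag{2.1}$$
Write $F_{k,\xi}(\theta)=(\nabla_\theta J_\xi)(\theta,\delta_k)$, $F_\xi=F_{K,\xi}$ and $F=\mathbb E F_\xi$. With i.i.d. batches $\xi_n$, training is
$$\theta_{n+1}=\theta_n-\eta F_{\xi_n}(\theta_n).\tag{2.2}$$
We call $n\eta$ the *time* of the $n$-th iterate.

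**Assumptions.** Fix a horizon $T>0$, a radius $D>0$, an integer $r\ge7$, a curvature bound $\mu\in\mathbb R$, and $M\ge\max(1,|\mu|)$. Throughout, $\eta\le1/M$.

**Assumption 1.** For every batch $\xi$:

1. $|\delta_k|\le D$ for all $\theta$ and all $k\le K$.
2. $J_\xi\in C^r$ and $|\nabla J_\xi(0,0)|\le M$. Its derivatives of orders $2,\dots,r$ are bounded by $M$ on $\{|\delta|\le D\}$.
3. $\nabla^2_\delta J_\xi\preceq\mu I$ on $\{|\delta|\le D\}$.

In particular $|F_{k,\xi}(\theta)|\le M(1+D+|\theta|)$. Up to time $T+1$, a run started in the unit ball therefore stays in a fixed ball and moves by at most $C\eta$ per step.

Let $P_{n\eta}f(\theta)=\mathbb E[f(\theta_n)\mid\theta_0=\theta]$, and extend $P_tf$ to all $t\ge0$ by linear interpolation.

**Definition 1.** A *model* is a time-homogeneous strong Markov process $\Theta$ on $\mathbb R^{d_\theta}$ with continuous paths. With $Q_tf(\theta)=\mathbb E_\theta f(\Theta_t)$, its error is
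$$\operatorname{Err}(\Theta)=\sup_{\|f\|_{C^6}\le1}\ \sup_{|\theta|\le1}\ \sup_{t\le T}|Q_tf(\theta)-P_tf(\theta)|.$$
The *optimal error* is $\mathcal E_\mu(\eta,K)=\sup\inf_\Theta\operatorname{Err}(\Theta)$, where the supremum is over all problems satisfying Assumption 1.

Every well-posed autonomous ODE or SDE is a model. Some condition such as autonomy is needed, since otherwise one could interpolate the algorithm itself.

In [7] the error is measured only at multiples of $\eta$. For an SDE whose drift and covariance are bounded by $\eta^{-1/4}$, Itô's formula shows that this changes the error by $O(\eta^{3/4})$. That is negligible in all our lower bounds.

## 3 Continuous-time Approximation

The relevant quantities are the strength and the sensitivity of the attack,
$$\tau=K\eta,\qquad \Lambda=\eta\sum_{k=0}^{K-1}(1+\mu\eta)^k.$$
Note that $1+\mu\Lambda=(1+\mu\eta)^K$. Also $\Lambda\le1/|\mu|$ if $\mu<0$, and $\Lambda=\tau$ if $\mu=0$.

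### 3.1 Error Bounds of Approximation

The SDE of [7] is an expansion in $\tau$, so it must be modified when $\tau$ does not vanish. For example, for $J=\theta\delta-\delta^2/2$ its drift is $-\tau\theta$, whereas $F(\theta)\to(1-e^{-\tau})\theta$ as $\eta\to0$. We keep the whole attack and consider
$$d\Theta_t=-\Big(F+\frac\eta2(\nabla F)F\Big)(\Theta_t)\,dt+\sqrt\eta\sum_\xi\sqrt{\mathbb P(\xi)}\,(F_\xi-F)(\Theta_t)\,dW_t^\xi.\tag{3.1}$$
The $W^\xi$ are independent scalar Brownian motions. In (3.1) the fields $F_\xi$ are smoothly cut off outside a fixed ball containing all relevant runs.

**Theorem 1 (Short attacks).** Under Assumption 1, the SDE (3.1) has error at most $\eta^2e^{C(1+\Lambda)}$.

**Theorem 2 (Long concave attacks).** Under Assumption 1 with $\mu=0$, the ODE $\dot\Theta=-F(\Theta)$ has error at most $C(\tau^{-1/2}+\sqrt\eta)$.

### 3.2 Lower Bound and Optimal Error

For concave attacks with $\tau$ a large multiple of $\log(1/\eta)$, neither bound is polynomial in $\eta$. Our main theorem shows that this cannot be repaired.

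**Theorem 3 (Lower bound).** Let $d_\theta\ge3$, $d\ge4$, $D\ge8$ and $\mu\ge0$. There are constants $M_0,C_0,c_0>0$ with the following property. Suppose that $\eta$ is sufficiently small and
$$C_0\log(1/\eta)\le\Lambda\le c_0/\eta.\tag{3.2}$$
Then there is a problem satisfying Assumption 1 with $M=M_0$ on which every model has
$$\operatorname{Err}(\Theta)\ge\begin{cases}c_0\,\tau^{-1/2},&\mu=0,\\ c_0,&\mu>0.\end{cases}$$
On $\{|\delta|\le D\}$ its objective is $c_0$-strongly convex in $\theta$. If $\mu=0$, it is also $(c_0/\tau)$-strongly concave in $\delta$.

**Theorem 4 (Optimal error).** Let $d_\theta\ge3$, $d\ge4$ and $D\ge8$, and let $M$ be sufficiently large.

1. For $\mu<0$,
$$\sup_{\eta,K}\ \eta^{-2}\mathcal E_\mu(\eta,K)\le e^{C(1+1/|\mu|)}.$$
The left side is at least $e^{c/|\mu|}$ when $|\mu|$ is small.
2. For $\mu=0$ and small $\eta$,
$$\sup_K\mathcal E_0(\eta,K)\asymp\frac1{\sqrt{\log(1/\eta)}}.$$
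Moreover, $\mathcal E_0\le\eta$ for $\tau\le c\log(1/\eta)$, and $\mathcal E_0\asymp\tau^{-1/2}$ for $C\log(1/\eta)\le\tau\le c/\eta$.
3. For $\mu>0$ and small $\eta$, we have $\mathcal E_\mu\le\eta$ if $\mu\tau\le\log\log(1/\eta)-C$, and $\mathcal E_\mu\ge c$ if
$$\log\log(1/\eta)+C\le\mu\tau\le\log(1/\eta)-C.$$

The hard problem in Theorem 3 depends on $\eta$ and $K$. At an arbitrarily small cost in the rate, one fixed loss suffices.

**Corollary 1 (A single loss).** Let $\omega(\eta)>0$ tend to zero as $\eta\to0$. There is a $C^\infty$ problem with $d_\theta=d=4$ that satisfies Assumption 1 with $\mu=0$, $D=8$ and a fixed $M$, for all $K$ and all small $\eta$, and has the following property. Along some sequence $(\eta_n,K_n)$ with $\eta_n\to0$, every model has error at least $\omega(\eta_n)/\sqrt{\log(1/\eta_n)}$.

So for concave attacks no positive order of approximation holds uniformly in $K$, even with a constant that depends on the loss.

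**Remark 1.** The hard problems have one data point. The lower bounds therefore hold for every batch size, and for per-example as well as shared perturbations. They also hold if the attack is projected onto a set containing $\{|\delta|\le8\}$, since the projection is then inactive. These problems have no gradient noise, which the approximation theorem of [7] permits. We make no claim about the smaller class with uniformly elliptic noise.

## 4 Construction of the Hard Problems

With the single data point $x=0$, any function $J(\theta,\delta)$ is an objective: take $L=J+\lambda R$.

Multiplying $J$ by a constant and dividing $\eta$ by it leaves all iterates unchanged. It changes $T,\mu,M,\tau,\Lambda$ by constant factors. We may therefore take $T=16$.

We use three coordinates of $\theta$ and at most four of $\delta$. Surplus coordinates of $\theta$ and $\delta$ receive the decoupled terms $|\cdot|^2/2$ and $-|\cdot|^2/2$, respectively.

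### 4.1 First Step: An Attack that Responds in the Wrong Direction

Adding $z\,e\cdot\zeta$ with $z>0$ to a strongly concave function cannot decrease the $e$-component of its maximizer. Gradient ascent can behave differently.

**Lemma 1.** There are a smooth convex $\Psi:\mathbb R^3\to\mathbb R$ with $|\nabla\Psi|\le2$, a unit vector $e$, and constants $\nu\in(0,\frac12]$, $z_0\in(0,1]$ and $K_0$ with the following property. For $K\ge K_0$ and $0\le z\le z_0$, the iteration
$$\zeta_0=0,\qquad\zeta_{k+1}=\zeta_k+\tfrac1K\big(ze-\nabla\Psi(\zeta_k)-\nu\zeta_k\big)\tag{4.1}$$
satisfies $e\cdot\zeta_K\le-z/12$, with equality at $z=0$.

Call a function $j(h,\zeta)=\psi(\zeta)+h\,\ell(\zeta)$ a *block*. Let $\zeta_K(h)$ be the result of $K$ ascent steps of size $\eta$ on $j(h,\cdot)$, started at $0$. The *response* of the block is $m(h)=\ell(\zeta_K(h))$. A term $j(h(\theta),\zeta)$ in the objective, with its own attack variable $\zeta$, contributes exactly $m(h(\theta))\nabla h(\theta)$ to $F(\theta)$.

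**Lemma 2.** Let $\mu\ge0$. There are $h_0,c_1\in(0,1]$ such that, for small $\eta$ and large $\Lambda$, there are blocks $j_+$ and $j_-$, in one and at most three attack variables respectively, with the following properties for $|h|\le h_0$.

1. The iterates satisfy $|\zeta_k|\le5$. On bounded sets, $\psi$, $\ell$ and each of their derivatives are bounded uniformly in $\eta$ and $K$.
2. $\nabla_\zeta^2j_\pm\preceq\mu I$. If $\mu=0$, then $\nabla_\zeta^2j_\pm\preceq-(c_1/\tau)I$.
3. The responses $m_\pm$ vanish at $0$, are bounded by $10$, and are $\Lambda$-Lipschitz.
4. $m_+(h)\ge c_1\min(\Lambda h,1)$ for $h\ge0$.
5. If $\mu>0$, then $m_-(h)\le-c_1\min(\Lambda h,1)$ for $h\ge0$. If $\mu=0$, then $m_-(h)\le-c_1\tau h$ for $0\le h\le c_1/\tau$.

Under training, $j_+$ contracts and $j_-$ expands, both at a rate of order $\Lambda$.

### 4.2 Second Step: Amplifying the Phase of the Time Grid

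Write $\theta=(p,s,y)$. The coordinate $p$ advances through a tiny ripple whose period is exactly one training step. The coordinate $s$ is a clock. It first switches on $j_+$, which erases the initial value of $y$. It then switches on $j_-$, which amplifies the force of the ripple on $y$.

Let $\kappa=1/120$ and $\gamma=\eta^{r+1}$, and let $S,A\ge1$ be large constants. Fix a smooth compactly supported $\beta$ equal to $\log(1-\kappa p)$ for $|p|\le60$. Define
$$\vartheta(p)=\frac{2\pi\beta(p)}{\log(1-\kappa\eta)},\qquad\rho(y)=\frac{h_0}2\tanh\frac yS,\qquad b(\sigma)=1-\chi(\sigma-4),$$
$$a(\sigma)=\begin{cases}\chi(\sigma-4),&\mu>0,\\[1mm] \chi(\sigma-4)\Big[1-\chi(\sigma-9)+\dfrac{A\tau^{-1/2}}{\chi(\sigma-14)+1/\log\tau}\Big],&\mu=0.\end{cases}\tag{4.2}$$
With $\delta=(\zeta_+,\zeta_-)$, the objective is
$$J=\frac\kappa2|\theta|^2-p-2Ss-\gamma\rho(y)\cos\vartheta(p)+j_+\big(b(s/S)\rho(y),\zeta_+\big)+j_-\big(a(s/S)\rho(y),\zeta_-\big).\tag{4.3}$$

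The schedule (4.2) produces the sharp exponent in the concave case. At coupling $a$, the block $j_-$ expands $y$ at a rate of order $\tau a^2$, but only up to a size of order $1/(\tau a)$. A coupling of order one is needed to make the ripple visible. Lowering it afterwards to order $\tau^{-1/2}$ carries $y$ up to order $\tau^{-1/2}$.

**Lemma 3.** There are $S$, $A$ and $r_0\in(0,1]$, independent of $r$, such that the following holds for suitable $M_0,C_0,c_0$. Under (3.2) and for small $\eta$, the objective (4.3) satisfies Assumption 1 and the convexity and concavity claims of Theorem 3. Moreover, there is $p_*\in(0,\eta)$ such that, up to time $17$:

- **(a)** The run from the origin increases $p$ by at least $\eta/2$ per step, and has $y_n\ge y_*$ for $n\eta\ge15$.
- **(b)** Every run with $|\theta_0|\le r_0$ and $p_0=p_*$ has $y_n\le0$ for $n\eta\ge1$.

Here $y_*=c\tau^{-1/2}$ if $\mu=0$, and $y_*=c$ if $\mu>0$.

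### 4.3 Third Step: A Barrier for Continuous Paths

The run from the origin steps over the hyperplane $\{p=p_*\}$. A continuous path must hit it, and a Markov process then forgets where it came from.

**Lemma 4.** Suppose a deterministic training iteration satisfies (a) and (b) with $y_*\in(0,1]$. Suppose also that, up to time $17$, runs with $|\theta_0|\le r_0$ move by at most $V\eta$ per step, where $V\ge1$. Then for small $\eta$ every model has error at least $cy_*$, even if only initial points with $|\theta|\le r_0$ are tested. The constant and the threshold on $\eta$ depend only on $r_0$, $V$ and $d_\theta$.

Theorem 3 follows at once from Lemmas 3 and 4.

## 5 Comparison Between Fixed and Random Attack Lengths

Lemma 1 exploits the fact that the attack stops at a prescribed moment. Consider instead
$$\theta_{n+1}=\theta_n-\eta F_{k_n,\xi_n}(\theta_n),\tag{5.1}$$
where the $k_n$ are i.i.d., uniform on $\{0,\dots,K-1\}$, and independent of the batches. The mean field is $\bar F=K^{-1}\sum_{k<K}\mathbb EF_{k,\xi}$.

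**Theorem 5 (Random attack length).** Under Assumption 1 with $\mu=0$, for every $K$,
$$\langle\bar F(\theta)-\bar F(\theta'),\theta-\theta'\rangle\ge-2M|\theta-\theta'|^2.\tag{5.2}$$
The ODE $\dot\Theta=-\bar F(\Theta)$ approximates (5.1) with error at most $C\sqrt\eta$, uniformly in $K$.

To guarantee error $\varepsilon$ for all $K$, the fixed-length algorithm needs $\eta\le e^{-c/\varepsilon^2}$, whatever the model. For (5.1), $\eta\le c\varepsilon^2$ suffices. We do not claim that the exponent in Theorem 5 is optimal.

Randomization weakens the attack only slightly. Averaging (6.2) below over $k$ shows that, along the run, its expected suboptimality on $\{|\delta|\le D\}$ is $O(\tau^{-1}\log(2+\tau))$. The corresponding bound for fixed length is $O(\tau^{-1})$.

## 6 Proofs of Key Results

**Proof of Theorem 1.** Differentiating (2.1) $j$ times in $\theta$ gives
$$\nabla^j\delta_{k+1}=(I+\eta\nabla_\delta^2J_\xi)\nabla^j\delta_k+\eta E_{j,k}.$$
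Here $|E_{1,k}|\le M$. For $j\le6$, $E_{j,k}$ is a polynomial with bounded coefficients in the derivatives of $\delta_k$ of orders below $j$. The eigenvalues of $I+\eta\nabla^2_\delta J_\xi$ lie in $[0,1+\mu\eta]$, so $|\nabla^j\delta_k|\le\Lambda\max_{l<k}|E_{j,l}|$. By induction on $j$, the cut-off fields satisfy
$$|\nabla F_\xi|\le C(1+\Lambda),\qquad\|F_\xi\|_{C^6}\le(2+\Lambda)^C.$$

We may use these fields in (2.2) as well, since this does not change the runs being tested. The same induction applied to (2.2) bounds the derivatives of orders $1,\dots,6$ of $\theta_0\mapsto\theta_n$ by $e^{C(1+\Lambda)}$, for $n\eta\le T+1$. Hence $\|P_{n\eta}f\|_{C^6}\le e^{C(1+\Lambda)}$ whenever $\|f\|_{C^6}\le1$.

The generator of (3.1) is $\mathcal L=\mathcal L_0+\eta\mathcal L_1$, where
$$\mathcal L_0=-F\cdot\nabla,\qquad\mathcal L_1=-\tfrac12((\nabla F)F)\cdot\nabla+\tfrac12\operatorname{Cov}(F_\xi):\nabla^2.$$
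Thus $\mathcal L_1+\frac12\mathcal L_0^2=\frac12\mathbb E[F_\xi F_\xi^T]:\nabla^2$. Apply Taylor's formula to $P_\eta u$, and Dynkin's formula three times to $Q_\eta u$. Both equal
$$u+\eta\mathcal L_0u+\eta^2\big(\mathcal L_1+\tfrac12\mathcal L_0^2\big)u$$
up to a uniform error $\eta^3(2+\Lambda)^C\|u\|_{C^6}$.

Now $Q_{n\eta}-P_{n\eta}=\sum_{i<n}Q_{i\eta}(Q_\eta-P_\eta)P_{(n-1-i)\eta}$, and $Q_t$ is a contraction in the supremum norm. This proves the bound at multiples of $\eta$. Interpolation adds at most $\eta^2\|\mathcal L^2f\|_\infty\le\eta^2(2+\Lambda)^C$. ∎

**Proof of Theorem 2.** We first show that the condition
$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge-2M|\theta-\theta'|^2-\varepsilon\tag{6.1}$$
implies that the ODE has error at most $C\sqrt{\eta+\varepsilon}$.

The field $F$ is $C^1$ with linear growth, so the ODE is well posed and has bounded speed on the runs being tested. Put $e_n=\theta_n-\Theta_{n\eta}$. Expand $|e_{n+1}|^2$, and in the cross term replace $e_n$ by $\theta_n-\Theta_t$ at a cost $C\eta^2$. This gives
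$$\begin{aligned}\mathbb E[|e_{n+1}|^2\mid\theta_n]&\le|e_n|^2-2\int_{n\eta}^{(n+1)\eta}\langle\theta_n-\Theta_t,F(\theta_n)-F(\Theta_t)\rangle\,dt+C\eta^2\\&\le(1+C\eta)|e_n|^2+2\eta\varepsilon+C\eta^2.\end{aligned}$$
Hence $\mathbb E|e_n|^2\le C(\eta+\varepsilon)$. The claim follows because the test functions are $1$-Lipschitz.

To verify (6.1), fix $\xi$ and drop it from the notation. Let $g_k=\nabla_\delta J(\theta,\delta_k)$. Since $\eta M\le1$, we have $J(\theta,\delta_{k+1})\ge J(\theta,\delta_k)+\frac\eta2|g_k|^2$. Together with concavity, this gives for $|\delta'|\le D$
$$J(\theta,\delta')-J(\theta,\delta_{k+1})\le\frac{|\delta_k-\delta'|^2-|\delta_{k+1}-\delta'|^2}{2\eta}.$$
The values $J(\theta,\delta_k)$ are nondecreasing, so summation yields the standard bound
$$J(\theta,\delta')-J(\theta,\delta_k)\le\frac{D^2}{2k\eta}.\tag{6.2}$$

Let $\delta$ and $\delta'$ be the final attacks at $\theta$ and $\theta'$. Taylor's formula in $\theta$ gives
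$$\langle F_\xi(\theta),\theta-\theta'\rangle\ge J(\theta,\delta)-J(\theta',\delta)-\tfrac M2|\theta-\theta'|^2.$$
Add the same inequality with the roles exchanged, apply (6.2) at $\theta$ and at $\theta'$, and average over $\xi$. This gives (6.1) with $\varepsilon=D^2/\tau$. ∎

**Proof of Theorem 5.** Fix $\xi$, and let $\Delta$ denote the difference between a quantity at $\theta$ and at $\theta'$. Average the Hessian of $J_\xi$ over the segment joining $(\theta',\delta_k')$ to $(\theta,\delta_k)$. Denote the $\theta\theta$, $\theta\delta$ and $\delta\delta$ blocks of the average by $H$, $U$ and $-N$. Then $|H|,|U|\le M$ and $0\preceq N\preceq MI$, and
$$\Delta F_{k,\xi}=H\Delta\theta+U\Delta\delta_k,\qquad\Delta g_k=U^T\Delta\theta-N\Delta\delta_k.$$
Consequently,
$$\langle\Delta F_{k,\xi},\Delta\theta\rangle\ge\langle\Delta g_k,\Delta\delta_k\rangle+\Delta\delta_k^TN\Delta\delta_k-M|\Delta\theta|^2.$$
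By (2.1),
$$\langle\Delta g_k,\Delta\delta_k\rangle=\frac{|\Delta\delta_{k+1}|^2-|\Delta\delta_k|^2}{2\eta}-\frac\eta2|\Delta g_k|^2.$$
Since $\eta M\le1$, we have $\frac\eta2|\Delta g_k|^2\le M|\Delta\theta|^2+\Delta\delta_k^TN\Delta\delta_k$. Therefore
$$\langle\Delta F_{k,\xi},\Delta\theta\rangle\ge\frac{|\Delta\delta_{k+1}|^2-|\Delta\delta_k|^2}{2\eta}-2M|\Delta\theta|^2.$$
The fractions telescope over $k<K$ to a nonnegative number, because $\Delta\delta_0=0$. This proves (5.2). The first part of the previous proof now applies to $\bar F$ with $\varepsilon=0$. ∎

**Proof of Lemma 1.** Write $\zeta=(u,w)\in\mathbb R\times\mathbb R^2$. For $i=0,1,2$ let $t_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)$, and let $n_i$ be a unit normal to $t_i$. Put $e=(0,t_0)$, $\epsilon=1/800$, $u_1=1-4\epsilon$ and $u_2=1-3\epsilon$. Define
$$\Psi(u,w)=-u+\frac\epsilon8\sum_{i=1}^2\sum_\pm\phi\Big(\frac{u-u_i\pm4\,n_i\cdot w}\epsilon\Big).$$
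This function is smooth, convex and even in $w$. It satisfies $|\partial_u\Psi|\le1$ and $|\nabla_w\Psi|\le1$.

Iteration (4.1) is Euler's method on $[0,1]$ for $\dot\zeta=ze-\nabla\Psi(\zeta)-\nu\zeta$. Consider this ODE at $z=\nu=0$. Its solution has $w=0$ and $\dot u=\alpha(u)$, where
$$\alpha(u)=1-\tfrac14\sum_{i=1}^2\chi\big((u-u_i)/\epsilon\big).$$
The speed $\alpha$ falls from $1$ to $3/4$ on the window $[u_1,u_1+\epsilon]$, and from $3/4$ to $1/2$ on $[u_2,u_2+\epsilon]$. Both windows are crossed during the time interval $[1-4\epsilon,1]$.

On the $i$-th window, $\nabla_w^2\Psi(u,0)=-16\alpha'(u)\,n_in_i^T$. Elsewhere on the axis this Hessian vanishes, and $\partial_u\nabla_w\Psi(u,0)=0$ everywhere. So $q=\partial_zw$ satisfies $q(0)=0$ and $\dot q=t_0$ outside the windows, while on the $i$-th window
$$\dot q=t_0+16\alpha'(u)\,n_in_i^Tq.$$
Since $dt=du/\alpha$, the homogeneous propagator across that window is $t_it_i^T+\lambda_in_in_i^T$, with $\lambda_1=(3/4)^{16}$ and $\lambda_2=(2/3)^{16}$.

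All homogeneous propagators are contractions, and $q(1-4\epsilon)=(1-4\epsilon)t_0$. The forcing after that time contributes at most $4\epsilon$. Hence
$$t_0\cdot q(1)\le(t_0\cdot t_2)(t_2\cdot t_1)(t_1\cdot t_0)+\lambda_1+\lambda_2+8\epsilon\le-\tfrac18+0.022<-\tfrac1{10}.$$

The $z$-derivative of Euler's method is Euler's method for the variational equation. It therefore converges as $K\to\infty$, uniformly for $(z,\nu)\in[0,1]^2$, to a continuous limit. So there are $\nu,z_0>0$ and $K_0$ with $\partial_z(e\cdot\zeta_K)\le-1/12$ for $0\le z\le z_0$ and $K\ge K_0$. At $z=0$ the iterates have $w=0$. Integrating in $z$ finishes the proof. ∎

**Proof of Lemma 2.** In all cases below $|\nabla\ell|\le1$, and $|\ell|\le10$ on $\{|\zeta|\le5\}$. Given properties 1 and 2, the recursion
$$\partial_h\zeta_{k+1}=(I+\eta\nabla^2_\zeta j)\,\partial_h\zeta_k+\eta\nabla\ell$$
then yields the Lipschitz bound in property 3. For small $\eta$, each scalar ascent step below is a nondecreasing function of the current point.

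*Case $\mu=0$.* Let $h_0=1$ and $W(\zeta)=4\phi(|\zeta|-3)$. This function is smooth and convex, and vanishes for $|\zeta|\le3$. Define
$$j_+(h,v)=hv-\frac{\nu v^2}{2\tau}-W(v),\qquad j_-(h,\zeta)=h\,e\cdot\zeta-\frac{\Psi(\zeta)+\nu|\zeta|^2/2}\tau-W(\zeta).$$
Property 2 is clear. For $\tau\ge1$, each gradient is a vector of norm at most $3$ plus a radial inward vector, whose norm is at least $4$ when $|\zeta|\ge4$. Thus a step increases $|\zeta|$ by at most $3\eta$, and does not increase it when $|\zeta|\ge4$. This proves property 1.

For $0\le\tau h\le1$ the iterates stay in $\{|\zeta|\le3\}$, where $W=0$. The attack on $j_-$ is then (4.1) with $z=\tau h$, which gives $m_-(0)=0$ and property 5. In the same range,
$$m_+(h)=\eta h\sum_{k<K}(1-\nu/K)^k\ge\tau h/2.$$
Since $m_+$ is nondecreasing, property 4 follows.

*Case $\mu>0$.* Choose a smooth even $\psi$ with $\psi''\le\mu$ such that

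- $\psi'(v)=\mu v$ on $[0,1]$, and $\psi'\ge\mu$ on $[1,3]$;
- $\psi''\le0$ on $[2,\infty)$, and $\psi'=-\mu$ on $[4,\infty)$.

Take $h_0\le\mu/8$ and $j_+=\psi(v)+hv$. Its response is nondecreasing and equals $\Lambda h$ for $0\le\Lambda h\le1$. This gives property 4.

Let $\ell_0(v)=v-2\phi(v-2)$, and consider ascent on $\psi+g\ell_0$ with $|g|\le\mu/4$. The second derivative of this function is at most $\mu$, because $\ell_0''$ is supported in $[2,3]$ and bounded by $4$. Here and for $j_+$, the ascent direction is bounded and points inward for $|v|\ge4$. So properties 1 and 2 hold.

Let $K_1=\lceil5/(\mu\eta)\rceil$, and let $\Lambda'$ be the sensitivity for $K-K_1$ steps. Then $1+\mu\Lambda'\ge e^{-6}(1+\mu\Lambda)$, so $\Lambda'\asymp\Lambda$ for large $\Lambda$. For $g\ge0$, the iterate $\bar v(g)$ after $K-K_1$ steps equals $\Lambda'g$ if $\Lambda'g\le1$. Otherwise $\bar v(g)\ge1$, since the step map is monotone and moves the point $1$ to the right.

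Let $\Gamma(v,g)$ be the result of the last $K_1$ steps, started at $v$. These steps last a bounded time, so $\partial_v\Gamma\ge c$ and $|\partial_g\Gamma|\le C$. Put $h_*=1/(2\Lambda')$ and $v_*=\Gamma(\frac12,h_*)$. For large $\Lambda$ we have $h_*\le\mu/8$. The ascent speed on $[\frac12,3]$ is at least $\mu/2$, so $v_*\ge3$. Define
$$j_-(h,v)=\psi(v)+(h_*+h)\big(\ell_0(v)-\ell_0(v_*)\big).$$
Then $m_-(0)=0$. For $0\le h\le h_0$, the final iterate satisfies
$$v_K-v_*\ge c\min(\Lambda'h,\tfrac12)-Ch\ge\tfrac c2\min(\Lambda'h,\tfrac12),$$
provided $h_0$ is small and $\Lambda$ is large. Since $\ell_0'=-1$ on $[3,\infty)$, we have $m_-(h)=-(v_K-v_*)$. This proves property 5. ∎

**Proof of Lemma 3.** We choose $S$ first, then $A$ and $r_0$, then $C_0$ and $c_0$, and finally the threshold on $\eta$. By (3.2), $\Lambda\to\infty$ as $\eta\to0$.

*Regularity.* For fixed $A$, the fraction in (4.2) tends to zero in $C^r$ as $\tau\to\infty$. So for small $\eta$ we have $0\le a\le2$. The $C^2$ norms of $a$ and $b$ are bounded by an absolute constant, and their $C^r$ norms by a constant depending on $r$. The ripple term in (4.3) has $C^r$ norm $O(\eta)$.

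The first arguments of the blocks lie in $[-h_0,h_0]$. Lemma 2 therefore gives Assumption 1, with $|\delta_k|\le\sqrt{50}<8$, and the concavity claim. The block terms depend on $\theta$ only through $\theta/S$, so their Hessians in $\theta$ are $O(S^{-2})$ on $\{|\delta|\le D\}$. For large $S$ and small $\eta$, $J$ is thus $(\kappa/2)$-strongly convex in $\theta$.

*The clock.* Put $\sigma_n=s_n/S$, $a_n=a(\sigma_n)$ and $b_n=b(\sigma_n)$. Since $|m_\pm|\le10$,
$$\sigma_{n+1}-\sigma_n=\eta\big(2-\kappa\sigma_n+O(S^{-2})\big).$$
Take $S$ so large that the last term is at most $\frac12$ in absolute value. If $|\sigma_0|\le1$, induction gives, up to time $17$,
$$|\sigma_n|\le52,\qquad\eta\le\sigma_{n+1}-\sigma_n\le3\eta.\tag{6.3}$$

*The phase.* If $\vartheta(p_n)\in\pi\mathbb Z$, the ripple exerts no force on $p$. Then $p_{n+1}=p_n+\eta(1-\kappa p_n)$, that is,
$$1-\kappa p_{n+1}=(1-\kappa\eta)(1-\kappa p_n).$$
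So $\vartheta$ increases by exactly $2\pi$, as long as $|p|\le60$. Let $p_*=(1-\sqrt{1-\kappa\eta})/\kappa\in(0,\eta)$, so that $\vartheta(p_*)=\pi$. It follows that $\cos\vartheta(p_n)=1$ throughout a run with $p_0=0$, and $\cos\vartheta(p_n)=-1$ throughout a run with $p_0=p_*$. In both cases $0\le p_n\le18$, and $p$ increases by at least $\eta/2$ per step.

*The last coordinate.* In these runs $y_{n+1}=G_n(y_n)$, where
$$G_n(y)=(1-\kappa\eta)y-\eta\rho'(y)\big[b_nm_+(b_n\rho(y))+a_nm_-(a_n\rho(y))\big]\pm\eta\gamma\rho'(y).$$
The sign is $+$ if $p_0=0$ and $-$ if $p_0=p_*$. We have $G_n(0)=\pm\eta\gamma\rho'(0)$. Also $G_n'\ge1-C\eta(1+\Lambda)\ge0$ when $c_0$ is small, so $G_n$ is nondecreasing. On $[0,1]$ we will use $cy\le\rho(y)\le y$ and $\rho'(y)\ge c$.

*Proof of (b).* For $n\eta\le1$, (6.3) gives $\sigma_n\le4$, so $b_n=1$ and $a_n=0$. By property 4 of Lemma 2, there is $c_2\in(0,1]$ with
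$$G_n(y)\le y-c_2\eta\big(\min(\Lambda y,1)+\gamma\big),\qquad0\le y\le1.$$
Let $r_0=c_2/2$. A positive $y_0\le r_0$ falls successively to at most $1/\Lambda$, $\gamma/\Lambda$ and $0$. The total time needed is at most
$$\frac{r_0}{c_2}+\frac{\log(1/\gamma)}{c_2\Lambda}+\frac1{c_2\Lambda}+3\eta,$$
which is below $1$ when $C_0$ is large. Once $y_n\le0$ it stays so, because $G_n$ is nondecreasing and $G_n(0)<0$.

*Proof of (a).* Now $G_n(0)>0$. Monotonicity gives $y_n\ge\eta\gamma\rho'(0)\ge\eta^{r+3}$ for all $n\ge1$. From here on we consider only indices with $\sigma_n\ge5$, for which $b_n=0$. By (6.3), these include all $n$ with $n\eta\ge5$.

Suppose first that $\mu>0$. Then $a_n=1$. By property 5, there is a constant $Y\in(0,1]$ such that $G_n(y)\ge y+c\eta\min(\Lambda y,1)$ on $[0,Y]$. Here the term $\kappa\eta y$ is absorbed by taking $Y$ small and $\Lambda$ large. By monotonicity, $\bar y_n=\min(y_n,Y)$ satisfies
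$$\bar y_{n+1}\ge\min\{\bar y_n+c\eta\min(\Lambda\bar y_n,1),\,Y\}.$$
For large $C_0$ it reaches $1/\Lambda$ by time $7$. It reaches a positive constant by time $9$, and it never decreases.

Now suppose that $\mu=0$. The sequence $a_n$ is nonincreasing and at least $A/(2\sqrt\tau)$. So $Y_n=c_1/(\tau a_n)$ is nondecreasing and at most $1$. For $0\le y\le Y_n$, property 5 gives $G_n(y)\ge(1-\kappa\eta+2c_3\eta\tau a_n^2)y$, with $c_3>0$ independent of $A$. Take $A^2\ge12/c_3$. Then $c_3\tau a_n^2\ge\kappa$, and by monotonicity $\bar y_n=\min(y_n,Y_n)$ satisfies
$$\bar y_{n+1}\ge\min\{(1+c_3\eta\tau a_n^2)\,\bar y_n,\;Y_{n+1}\}.\tag{6.4}$$
In particular $\bar y_n$ is nondecreasing. We also have $c_3\eta\tau a_n^2\le1$ when $c_0$ is small. We apply (6.4) in three stages. By (6.3), each of the first two contains at least $1/\eta$ full steps.

1. While $\sigma_n\in[5,9]$, $a_n$ is a constant in $[1,2]$. The growth factors in (6.4) multiply to at least $e^{c_3\tau/2}$, which exceeds $\eta^{-r-3}$ when $C_0$ is large. Hence $\bar y_n$ reaches $Y_n\ge c_1/(2\tau)$.
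2. While $\sigma_n\in[10,14]$, $a_n=A\tau^{-1/2}\log\tau$. The factors multiply to at least $e^{6\log^2\tau}\ge2\tau/c_1$. Hence $\bar y_n$ reaches $Y_n$ again.
3. For all $\sigma_n\ge10$, we have $Y_n=c_1\big(\chi(\sigma_n-14)+1/\log\tau\big)/(A\sqrt\tau)$. By (6.3) and the choice of $A$,
$$Y_{n+1}-Y_n\le\frac{6c_1\eta}{A\sqrt\tau}\le\frac{c_1c_3A\eta}{2\sqrt\tau}\le c_3\eta\tau a_n^2Y_n.$$
So by (6.4), the equality $\bar y_n=Y_n$ persists.

For $n\eta\ge15$ we have $\sigma_n\ge15$, and therefore $y_n\ge c_1/(A\sqrt\tau)$. ∎

**Proof of Lemma 4.** Let $\varepsilon$ be the error of a model over the initial points $|\theta|\le r_0$. Put $t_0=r_0/(8V)$ and assume $\eta\le t_0/8$. Let $\varsigma$ be the exit time of $\Theta$, started at $0$, from the open set $\{|\theta|<r_0,\ p<p_*\}$. We first show that the event
$$\mathcal B=\{\varsigma>t_0\}\cup\{\varsigma\le t_0,\ |\Theta_\varsigma|=r_0\}$$
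is unlikely.

Fix a smooth $f_1$ with values in $[0,1]$ such that

- $f_1=0$ on $\{|\theta|\le r_0/4,\ p\ge t_0/4\}$;
- $f_1=1$ on $\{|\theta|\ge r_0/2\}\cup\{p\le t_0/8\}$.

Up to time $t_0+\eta$, a run moves by at most $r_0/4$. With (a), this gives $P_{t_0}f_1(0)=0$. It also gives $P_tf_1(\theta)=1$ for $|\theta|=r_0$ and $t\le t_0$.

On $\{\varsigma>t_0\}$ we have $f_1(\Theta_{t_0})=1$, since $p_*<t_0/8$. On the rest of $\mathcal B$, the strong Markov property gives
$$\mathbb E[f_1(\Theta_{t_0})\mid\mathcal F_\varsigma]=Q_{t_0-\varsigma}f_1(\Theta_\varsigma)\ge1-C\varepsilon.$$
Hence $\mathbb P(\mathcal B)-C\varepsilon\le Q_{t_0}f_1(0)\le C\varepsilon$, and so $\mathbb P(\mathcal B)\le C\varepsilon$.

Now take $f(\theta)=\tanh y$. Outside $\mathcal B$, continuity of paths forces $\Theta_\varsigma$ to lie in $\{p=p_*,\ |\theta|\le r_0\}$. There (b) gives $Q_{16-\varsigma}f(\Theta_\varsigma)\le C\varepsilon$. By (a) and the strong Markov property,
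$$\tanh y_*\le P_{16}f(0)\le Q_{16}f(0)+C\varepsilon\le\mathbb P(\mathcal B)+C\varepsilon\le C\varepsilon.$$
Since $y_*\le1$, this gives $\varepsilon\ge cy_*$. ∎

**Proof of Theorem 4.** Let $K(\eta)=\lceil C_0\eta^{-1}\log(1/\eta)\rceil$, with the constants of Theorem 3 for $\mu=0$.

The upper bound in part 1 is Theorem 1 with $\Lambda\le1/|\mu|$. For the lower bound, define $\eta$ by $C_0\log(1/\eta)=c_0/(2|\mu|)$ and take $K=K(\eta)$. Then $\tau\le c_0/|\mu|$, so the concave problem of Theorem 3 is $|\mu|$-strongly concave. Therefore
$$\eta^{-2}\mathcal E_\mu\ge e^{c_0/(C_0|\mu|)}\sqrt{c_0|\mu|},$$
which is at least $e^{c/|\mu|}$ for small $|\mu|$.

In part 2, Theorem 1 gives $\mathcal E_0\le\eta$ for $\tau\le c\log(1/\eta)$. For larger $\tau$, Theorem 2 gives $\mathcal E_0\le C/\sqrt{\log(1/\eta)}$. In the range (3.2), Theorems 2 and 3 match. Taking $K=K(\eta)$ gives the lower bound on the supremum.

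In part 3, if $\mu\tau\le\log(1/\eta)$ and $\eta$ is small, then $\frac12e^{\mu\tau}\le1+\mu\Lambda\le e^{\mu\tau}$. The two claims follow from Theorems 1 and 3. ∎

**Proof of Corollary 1.** Let $J_n$ be the objective (4.3) with $\mu=0$, $r=n+7$, $\eta=\eta_n$ and $K_n=K(\eta_n)$, where $C_0$ is the constant for this $r$. Recall that $S$ and $A$ do not depend on $n$. Let $J_\infty$ be obtained by deleting the ripple, the fraction in (4.2), and the terms of the blocks that carry a factor $1/\tau$. For fixed $n$, as $\eta_n\to0$, the difference $J_n-J_\infty$ tends to zero in $C^{n+7}(\mathbb R^3\times\{|\delta|\le n+8\})$.

Add a fourth parameter coordinate $q$. Choose smooth functions $\pi_n:\mathbb R\to[0,1]$ with disjoint supports in $(0,\frac12)$, each equal to $1$ near a point $q_n$. Put
$$J=J_\infty+\sum_{n\ge1}\pi_n(q)\,(J_n-J_\infty).$$
Take $\eta_n\le1/n$ so small that the $n$-th summand has $C^{n+7}$ norm at most $2^{-n}$ on $\mathbb R^4\times\{|\delta|\le n+8\}$. Then $J$ is $C^\infty$ and satisfies the derivative bounds of Assumption 1.

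For each $q$, $J$ is a convex combination of $J_\infty$ and one $J_n$. It is therefore concave in $\delta$. The radial argument in the proof of Lemma 2 still bounds the attack, for every $K$.

Near $q=q_n$ the coordinate $q$ does not move, and the others follow the dynamics of $J_n$. Apply Lemma 4 on a small ball centered at $(0,0,0,q_n)$, whose radius does not depend on $\eta_n$. For small $\eta_n$, every model has error at least $c_n/\sqrt{\log(1/\eta_n)}$, with $c_n>0$ independent of $\eta_n$. It remains to require also that $\omega(\eta_n)\le c_n$. ∎
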